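# How Finely Should an Adaptive Experiment Target? Near-Optimal Regret for All Nested Stratifications at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finer targeting can help the participants of an adaptive experiment, but it makes learning more expensive. I show that the level of detail need not be chosen in advance. Consider $T$ i.i.d. participants, $k$ treatments, bounded outcomes, and a given hierarchy of nested groups of strata. One design has regret of order $\sqrt{(s+1)kT}$, up to logarithmic factors, against every rule that makes $s$ exceptions to a default treatment, for all $s$ at once. This is the minimax rate for known $s$. The design needs no outcome model and only polylogarithmically many waves. It runs trials of random size in subgroups and reinvests half of the gains that they certify. With a fixed number of covariates, it also adapts to the size of a policy tree and to unknown smoothness (at the rate without a margin condition). With polynomially many covariates, I prove that no design can adapt in this way to the size of a tree. (JEL: C14, C44, C93)

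## 1. Introduction

An experimenter who assigns treatments for the benefit of her participants must decide how much to differentiate among them. If she pools all $T$ participants, learning the best of $k$ treatments costs about $\sqrt{kT}$ in forgone outcomes, but she gives up any gain from targeting. If she treats $S$ strata separately, she obtains that gain at a cost of about $\sqrt{SkT}$. The right choice depends on heterogeneity that she does not yet know.

Caria et al. (2024) met this problem in an experiment on job search assistance in Jordan, with 16 strata and four arms. Their Tempered Thompson Algorithm uses a hierarchical prior so that the data determine how much to pool. Their theorem fixes the strata and lets the sample grow. The prior then drops out, so the theorem cannot say whether pooling has done its job.

This leaves a basic question. Can one design be nearly as good as the pooled design against the best non-targeted policy, nearly as good as the separated design against the best targeted policy, and similarly at every level in between? There is reason for doubt. Finding out whether a finer rule is better requires exploration, which is wasted if the coarse rule was right. For general classes of rules, this conflict cannot be resolved (Marinov and Zimmert 2021).

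The first contribution of this paper is to resolve it for rules built from subgroups with limited overlap. Theorem 1 gives one design whose regret against every rule with $s$ pieces is of order $\sqrt{skT}$, for all $s$ simultaneously. The additional factors are logarithmic, or polynomial in the number of subgroups to which one person can belong. Participants must be i.i.d. with bounded outcomes. No class of rules is assumed to contain the optimal one.

The second contribution is an impossibility result for a closely related class. For policy trees on polynomially many covariates, Theorem 2 shows that keeping regret near $\sqrt T$ against non-targeted rules forces regret near $s\sqrt T$ against trees of size $s\le\sqrt T$.

*The Reinvestment Algorithm.* The design maintains an incumbent rule. In each round it gives every subgroup a trial of random size, drawn from a heavy-tailed distribution whose scale is set by a search budget. It adopts the improvements that the trials certify, and half of the certified gain goes into the next budget. When there is nothing to find, the budget stays at the level of a pooled experiment. When some rule beats the incumbent by enough to justify its complexity, search more than pays for itself. The budget then grows geometrically until the gain is collected.

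*Applications.* Theorem 1 covers any hierarchy of strata, and policy trees on a fixed number of ordered covariates. For $p$ continuous covariates and $\beta$-smooth treatment effects, it gives the minimax regret $T^{(\beta+p)/(2\beta+p)}$, up to logarithms, without knowledge of $\beta$.

*Related Literature.* When data are collected non-adaptively, the complexity of a rule can be selected by penalizing the empirical welfare criterion of Kitagawa and Tetenov (2018), as in Mbakop and Tabord-Meehan (2021). Foster, Krishnamurthy, and Luo (2020) asked whether a similar guarantee is possible for regret during the experiment.

General methods that keep regret $\sqrt T$ for the smallest class pay about $s\sqrt T$ for a class of log-cardinality $s$ (Agarwal et al. 2017; Marinov and Zimmert 2021). Marinov and Zimmert prove that this is unavoidable for some classes. Better guarantees have relied on a correctly specified outcome model, often with conditions on the covariate distribution (Foster, Krishnamurthy, and Luo 2019; Chatterji, Muthukumar, and Bartlett 2020; Krishnamurthy, Propp, and Athey 2024). To my knowledge, Theorem 1 is the first to give the optimal rate for all stratified rules or trees at once without such assumptions.

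Gur, Momeni, and Wager (2022) show that adaptation to smoothness can fail under a margin condition, and they restore it by assuming self-similarity. My result concerns the rate without a margin condition and needs no self-similarity. Another literature learns a prior from which the parameters of many experiments are drawn (Basu et al. 2021; Simchowitz et al. 2021; Adusumilli, Gu, and Tao 2026). Here the parameters are fixed and arbitrary.

Several ingredients have precedents. Random checks at many scales are used to detect change over time by Auer, Gajane, and Ortner (2019) and Wei and Luo (2021). Balcan et al. (2012) show that local queries can make testing much cheaper than learning. The mixture update follows Kakade and Langford (2002), and patching a model on subgroups appears in Globus-Harris, Kearns, and Roth (2022). Wu et al. (2016) finance exploration from a surplus over a baseline. The local trials use the algorithm of Agarwal et al. (2014). The new step is to show that reinvested gains grow at the statistical threshold of every complexity level simultaneously.

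*Roadmap.* Section 2 gives the setting. Section 3 presents the algorithm and the main theorem. Section 4 applies it, Section 5 gives the impossibility result, and Section 6 concludes. The Appendix contains the proofs.

## 2. Participants, Subgroups, and Rules

### 2.1. Participants

Participant $t$ has covariates $X_t\in\mathcal X$ and potential outcomes $Y_t^1,\dots,Y_t^k$. The experimenter sees $X_t$, assigns a treatment $D_t$, and later observes $Y_t=Y_t^{D_t}$.

**ASSUMPTION 1 (Setup).** *The vectors $(X_t,Y_t^1,\dots,Y_t^k)$, $t=1,\dots,T$, are i.i.d. with an unknown distribution, and outcomes lie in $[0,1]$. The numbers $k\ge2$ and $T\ge2$ are known. The experimenter divides the participants into consecutive waves and observes the outcomes of each wave before the next begins.*

A *rule* $\pi$ maps covariates to a treatment, or to a distribution over treatments. Let $V(\pi)$ be its expected outcome, and $V_A(\pi)$ its expected outcome conditional on $X\in A$. The regret of a design against $\pi$ is

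$$\operatorname{Regret}(\pi)=T\,V(\pi)-E\Big[\sum_{t=1}^T Y_t\Big].$$

### 2.2. Subgroups and Rules

Let $\mathcal A$ be a finite family of measurable *subgroups* $A\subseteq\mathcal X$, with $\mathcal X\in\mathcal A$. Its *overlap* is

$$J=\max_{x}\ \#\{A\in\mathcal A: x\in A\}.$$

Let $\mathcal B$ be a finite set of deterministic *base rules* that contains the $k$ constant rules. In most applications it contains nothing else.

A rule belongs to $\Pi_s$ if $\mathcal X$ can be partitioned into at most $s$ members of $\mathcal A$, on each of which the rule agrees with some base rule. Both the partition and the base rules are unknown to the experimenter.

## 3. Treatment Assignment

The algorithm uses the following quantities, where $C_0\ge2$ is an absolute integer constant fixed in Appendix A.1:

$$\Lambda=\lceil\log(|\mathcal A||\mathcal B|T^2)\rceil,\qquad K=C_0k\Lambda,\qquad \ell=\lceil\log_2T\rceil+2,\qquad \eta=\frac1{36J+\ell}.$$

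### 3.1. Local Trials

A *trial of size $m$* in subgroup $A$ runs the contextual bandit algorithm of Agarwal et al. (2014) on $m$ participants from $A$. Its candidates are the base rules and the incumbent, and its failure probability is set to $e^{-\Lambda}$. It updates only after participants $1,2,4,8,\dots$, so it has at most $\ell-1$ stages.

The trial returns its average outcome $\bar Y_A$ and the average $\rho_A$ of the $m$ randomized rules that it used. For $m\ge K$, with high probability it loses at most order $\sqrt{Km}$ relative to the incumbent, and it detects improvements of order $\sqrt{K/m}$.

### 3.2. The Reinvestment Algorithm

Round $r=0,1,\dots$ consists of $\ell$ waves, each with $n_r=\lceil(1+\eta)^r\rceil$ participants. It starts with an incumbent $\pi_r$ and a budget

$$B_r=b_r+\tfrac12G_{r-1},\qquad b_r=\sqrt{K/n_r}.\tag{1}$$

Here $G_{r-1}$ is the gain certified in the previous round. Initially $G_{-1}=0$, and $\pi_0$ assigns treatments uniformly.

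Each participant is independently *routed* to at most one subgroup. Each subgroup containing her is chosen with probability $1/J$. Anyone who is not in a trial is treated according to $\pi_r$. The round has four steps.

**Step 1: Census.** In the first wave, record the number $N_A$ of participants routed to each $A$, and their average outcome $\bar Y_A^0$.

**Step 2: Trial sizes.** Draw independent uniform variables $U_A$ on $(0,1)$ and set

$$m_A=\Big\lfloor\min\Big\{\frac{N_A}{8},\ \frac1K\Big(\frac{N_AB_r}{U_A}\Big)^2\Big\}\Big\rfloor.\tag{2}$$

**Step 3: Trials.** For each $A$ with $m_A\ge K$, run a trial of size $m_A$. Stage $j$ uses the first participants routed to $A$ in wave $j+1$. If there are too few, abandon the trial. A completed trial yields the certificate

$$c_A=\max\big\{0,\ \bar Y_A-\bar Y_A^0-2\sqrt{K/m_A}\big\}.$$

For all other subgroups, set $c_A=0$.

**Step 4: Update.** Viewing rules as probability vectors, set

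$$\pi_{r+1}(x)=\pi_r(x)+\frac1J\sum_{A\ni x:\ c_A>0}\big(\rho_A(x)-\pi_r(x)\big),\qquad G_r=\sum_A\frac{N_Ac_A}{3n_r}.\tag{3}$$

The first sum has at most $J$ terms, so $\pi_{r+1}$ is a rule.

The algorithm runs as many complete rounds as fit into $T$, say rounds $0,\dots,R-1$. Any remaining participants receive the final rule $\hat\pi=\pi_R$.

### 3.3. Finite Sample Properties

**THEOREM 1 (Regret at every level of detail).** *Let $L=J+\log T$. There is an absolute constant $C$ such that, under Assumption 1, the Reinvestment Algorithm has the following properties for every $s\ge1$ and every $\pi\in\Pi_s$.*

*(1) Participant welfare:*
$$\operatorname{Regret}(\pi)\le CL^{5/2}\sqrt{sk\Lambda T}.$$

*(2) Policy choice:*
$$V(\pi)-E[V(\hat\pi)]\le CL^{5/2}\sqrt{sk\Lambda/T}.$$

*(3) Waves: The design uses at most $CL^3$ waves, with sizes fixed in advance.*

The factor $\sqrt{skT}$ cannot be improved in general, even for known $s$. With $s$ equally likely strata and $T\ge sk$, the standard lower bound of Auer et al. (2002), applied in each stratum, gives regret of this order against the best targeted rule.

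### 3.4. Discussion of Theorem 1

The following calculation explains why the algorithm does not need to know $s$. It ignores $J$, constants, and logarithms, and drops the round index.

Suppose that switching the treatment in one subgroup would raise population welfare by $g$, and that the subgroup is large enough for this to be detected. By (2), the improvement is found with probability about $\min\{1,gB/b^2\}$. Now suppose that $s$ such subgroups offer gains $g_1,\dots,g_s$ with total $h$. Until these probabilities reach one, the expected gain found is

$$\frac{B}{b^2}\sum_i g_i^2\ \ge\ B\cdot\frac{h^2}{sb^2},$$

while the cost of the search is about $B$. Search therefore returns more than it costs once $h$ exceeds $b\sqrt s$. This is also the statistical error of learning a rule with $s$ pieces. Any gap above that threshold makes the budget grow until the gap closes. A large budget is safe, because it is spent only after a larger gain has been built into the incumbent.

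The design can also be tempered for inference, as in Caria et al. (2024). Before the experiment, reserve each participant with probability $\gamma$ for uniform assignment, and run the algorithm on the others. The reserved participants form a conventional randomized trial. Conditioning on the reservations shows that part 1 holds against the rule that follows $\pi$ with probability $1-\gamma$ and assigns uniformly otherwise.

## 4. Applications

### 4.1. Hierarchies of Strata

Let $\mathcal X$ consist of $S$ strata. A *hierarchy* is a family of groups of strata, any two of which are nested or disjoint. A rule with *$s$ exceptions* lists a default treatment and $s$ groups, each with its own treatment. A stratum follows the smallest listed group that contains it, or the default if there is none.

**COROLLARY 1.** *Under Assumption 1, for any given hierarchy there is one design such that, for all $s\ge0$ and every rule $\pi$ with $s$ exceptions,*
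$$\operatorname{Regret}(\pi)\le C\log^{7/2}(SkT)\sqrt{(s+1)kT}.$$

This answers the question in the introduction. Take the groups to be the individual strata. Up to logarithms, the same design has regret $\sqrt{kT}$ against the best non-targeted policy and $\sqrt{SkT}$ against the best targeted policy. Both bounds hold for all stratum sizes and all success probabilities.

### 4.2. Policy Trees

A policy tree splits repeatedly on thresholds of single covariates and assigns a treatment at each leaf.

**COROLLARY 2.** *Under Assumption 1, suppose that there are $p$ covariates, each with at most $S$ ordered values. There is one design such that, for all $s$ and every policy tree $\pi$ with $s$ leaves,*
$$\operatorname{Regret}(\pi)\le C_p\log^{3p+1}(SkT)\sqrt{skT},$$
*where $C_p$ depends only on $p$.*

### 4.3. Smooth Treatment Effects

Let $\mathcal X=[0,1]^p$ and $\theta^d(x)=E[Y^d\mid X=x]$. Call a function *$(\beta,Q)$-smooth* if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $Q$, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $Q$.

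**COROLLARY 3.** *Under Assumption 1, there is a design depending only on $k$, $p$, and $T$ with the following property. For every $\beta,Q>0$, if all the effects $\theta^d-\theta^1$ are $(\beta,Q)$-smooth, then regret against the best unrestricted rule is at most*
$$C'(\log T)^{3+p/2}\,T^{\frac{\beta+p}{2\beta+p}},$$
*where $C'$ depends only on $\beta,Q,k,p$.*

The power of $T$ is minimax for known $\beta$ when no margin condition is imposed (Rigollet and Zeevi 2010; Hu, Kallus, and Mao 2022). The covariate distribution and the baseline $\theta^1$ are unrestricted.

## 5. The Limits of Adaptive Targeting

Suppose that the number of binary covariates is polynomial in $T$. Trees with $s+1$ leaves then have log-cardinality $O(s\log T)$. With two treatments, a design tuned to $s$ therefore still achieves regret $O(\sqrt{sT\log T})$ (Auer et al. 2002). These guarantees can no longer be achieved together.

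**THEOREM 2 (Many covariates).** *Let $k=2$, $T\ge16$, and $1\le s\le T$. There is a distribution of at most $(7T)^7$ independent binary covariates with the following property. Suppose that a design has regret at most $R_0$ against both constant rules under every conditional distribution of binary outcomes, where $0<R_0\le\sqrt{sT}/800$. Then, for some such conditional distribution and some tree $\pi$ with $s+1$ leaves,*
$$\operatorname{Regret}(\pi)\ge c\min\{T,\ sT/R_0\},$$
*where $c>0$ is absolute. This holds even if the design knows the covariate distribution and observes outcomes immediately.*

The trade-off has the form found by Marinov and Zimmert (2021), and the proof uses their idea of hiding a predictive covariate among irrelevant ones. It hides $s$ rare covariates one at a time, which produces a polynomial gap with only polynomially many covariates.

## 6. Conclusion

Within a hierarchy of strata, an experimenter can leave the level of targeting to the data and lose only logarithmic factors. Random local trials reveal whether finer targeting is worthwhile, and the gains that they find pay for further search.

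The constants here are not tuned for samples of a few thousand participants, and the analysis requires a stationary population. The sharp dependence on overlap remains open. So does the case of trees when the number of covariates lies between a constant and the polynomial in Theorem 2.

## Appendix: Proofs

### A.1. Preliminaries

The following is the main regret theorem of Agarwal et al. (2014), for their algorithm with a doubling epoch schedule.

**LEMMA A.1.** *Let covariates and outcome vectors in $[0,1]^k$ be i.i.d. Let $\mathcal P$ be a finite class of deterministic rules, and let $\pi^*$ maximize the expected outcome in $\mathcal P$. The algorithm uses a randomized rule that is updated only after participants $1,2,4,\dots$. Given a failure probability $\alpha$, for each $m$, with probability at least $1-\alpha$,*
$$\sum_{t\le m}\big(Y_t^{\pi^*(X_t)}-Y_t\big)\le C_1\big(\sqrt{km\lambda}+k\lambda\big),\qquad\lambda=\log(m|\mathcal P|/\alpha),$$
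*where $C_1$ is absolute.*

A randomized incumbent becomes deterministic once an independent uniform variable is appended to the covariates, so the lemma applies to local trials. There $\alpha=e^{-\Lambda}$ and $\lambda\le2\Lambda$. Choose $C_0\ge2$ with $C_1(\sqrt{2/C_0}+2/C_0)\le1$. For $K\le m\le T$, the bound in the lemma is then at most $\sqrt{Km}$.

I also use three standard inequalities.

- **Azuma–Hoeffding.** An average of $m$ adapted variables in $[0,1]$ exceeds the average of their conditional means by $w$ with probability at most $e^{-2mw^2}$. The same holds for the lower tail.
- **Binomial tails.** A binomial variable $N$ with mean $\mu$ satisfies $\mu/2-\Lambda\le N\le2\mu+\Lambda$, except with probability $2e^{-\Lambda}$. This follows from Markov's inequality for $e^{N}$ and $e^{-N}$.
- **Chernoff.** A sum of independent variables in $[0,\tau]$ with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/(8\tau)}$.

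### A.2. Proof of Theorem 1

Fix $\pi\in\Pi_s$, with partition $F\subseteq\mathcal A$ and $|F|\le s$. Subgroups of probability zero play no role and are omitted. Put

$$x_r=(1+\eta)^r,\qquad h_r=V(\pi)-V(\pi_r),\qquad H_r=600J\sqrt{sK\ell/x_r}.$$

We have $x_r\le n_r\le2x_r$, so $H_r\ge600Jb_r\sqrt{s\ell}$. Also $b_r\ge T^{-1/2}$ for $r<R$.

A participant is routed to $A$ with probability $q_A=P(X\in A)/J$, and $\sum_Aq_A\le1$. The routing probability is constant on $A$. Hence a participant routed to $A$ has the population distribution conditional on $X\in A$.

In round $r$, define

$$\delta_A=\max_{\pi'\in\mathcal B\cup\{\pi_r\}}V_A(\pi')-V_A(\pi_r)\in[0,1],\qquad g_A=q_A\delta_A,\qquad\tau_r=\frac{33b_r^2}{B_r}.$$

Call $A\in F$ *visible* if $n_rq_A\delta_A^2\ge54^2K$. Call a visible subgroup *large* if $g_A\ge\tau_r$, and *small* otherwise. Let

$$Z_r=\sum_{A\text{ small}}g_A\mathbf 1\{U_A\le g_A/\tau_r\},\qquad\mu_r=\sum_{A\text{ small}}g_A^2/\tau_r.$$

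Given the earlier rounds, $Z_r$ is a sum of independent variables in $[0,\tau_r]$ with mean $\mu_r$.

**Step 1: A good event.** Let $\Omega$ be the event that the following hold in all rounds $r<R$.

(a) In every wave, the number routed to each $A$ lies between $n_rq_A/2-\Lambda$ and $2n_rq_A+\Lambda$.

(b) Every completed trial satisfies, with $w_A=\sqrt{K/m_A}$,

$$V_A(\pi_r)+\delta_A-2w_A\le\bar Y_A\le V_A(\rho_A)+w_A,\qquad|\bar Y^0_A-V_A(\pi_r)|\le w_A.\tag{A.1}$$

(c) If $\mu_r\ge16\ell\tau_r$, then $Z_r\ge\mu_r/2$.

There are at most $T$ waves, so (a) fails with probability at most $2T|\mathcal A|e^{-\Lambda}\le2/T$.

For (b), condition on the earlier rounds, the routing labels of this round, and the $U_A$. These determine which participants are in which trial. The participants routed to $A$ remain i.i.d. The first inequality in (A.1) follows from Lemma A.1 and Hoeffding's inequality for the best candidate. The second follows from Azuma–Hoeffding. The third follows from Hoeffding's inequality and $N_A\ge m_A$. Each trial thus fails with probability at most $e^{-\Lambda}+4e^{-2K}\le5e^{-\Lambda}$, and (b) fails with probability at most $5/T$.

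By the Chernoff bound, (c) fails with probability at most $Te^{-2\ell}\le1/T$. In total, $P(\Omega^c)\le8/T$. Steps 2–4 take place on $\Omega$.

**Step 2: Certified gains are real.** If a trial starts in $A$, then $N_A\ge8K\ge32\Lambda$. By (a),

$$n_rq_A\ge(N_A-\Lambda)/2\ge31N_A/64\ge N_A/3.$$

Each later wave therefore routes at least $31N_A/128-\Lambda\ge N_A/8\ge m_A$ participants to $A$. No trial is abandoned.

By (A.1), $c_A>0$ implies $V_A(\rho_A)-V_A(\pi_r)\ge c_A$. Using (3),

$$h_r-h_{r+1}=\sum_{A:\,c_A>0}q_A\big(V_A(\rho_A)-V_A(\pi_r)\big)\ge\sum_A\frac{N_Ac_A}{3n_r}=G_r\ge0.\tag{A.2}$$

**Step 3: Search pays for itself.** I claim that if $r<R$ and $h_r>H_r$, then

$$G_r\ge\min\Big\{\frac{h_r}{72J},\ 2G_{r-1}+T^{-1/2}\Big\}.\tag{A.3}$$

First consider a visible $A$ with $U_A\le g_A/\tau_r$. Visibility and (a) give $N_A\ge n_rq_A/3$. Therefore

$$\frac{N_A}8\ge\frac{121K}{\delta_A^2},\qquad\frac{N_AB_r}{U_A}\ge\frac{n_rq_A}{3}\cdot\frac{33b_r^2}{q_A\delta_A}=\frac{11K}{\delta_A}.$$

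By (2), $m_A\ge100K/\delta_A^2\ge K$. The trial is run, and (A.1) gives $c_A\ge\delta_A-5w_A\ge\delta_A/2$. So $A$ contributes at least $g_A/18$ to $G_r$. Large subgroups always satisfy the condition on $U_A$. Hence

$$G_r\ge\frac1{18}\Big(\sum_{A\text{ large}}g_A+Z_r\Big).\tag{A.4}$$

Since $F$ is a partition and $\pi$ agrees with a base rule on each member, $\sum_{A\in F}g_A\ge h_r/J$. A member that is not visible has $g_A\le54b_r\sqrt{q_A}$. By Cauchy–Schwarz, such members together account for at most $54b_r\sqrt s\le h_r/(2J)$. Thus either the large or the small subgroups have total gain at least $h_r/(4J)$.

If the large ones do, (A.4) gives $G_r\ge h_r/(72J)$. If the small ones do, Cauchy–Schwarz gives

$$\mu_r\ge\frac{h_r^2}{16J^2s\tau_r}\ge\frac{150^2\,\ell\, b_r^2}{\tau_r}\ge680\,\ell B_r.$$

Since $b_r\le B_r$, we have $\tau_r\le33B_r$, so $\mu_r\ge16\ell\tau_r$. Then (c) and (A.4) give

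$$G_r\ge\mu_r/36\ge4B_r=4b_r+2G_{r-1}.$$

This proves (A.3).

**Step 4: The incumbent stays close.** I claim that

$$h_r\le2H_r\qquad\text{for }0\le r\le R.\tag{A.5}$$

Consider a maximal run of consecutive indices with $h_r>H_r$, starting at $r_0$. Since $h_0\le1<H_0$, we have $r_0\ge1$. For $r_0\le r\le r_0+\ell$, (A.2) and $\eta(\ell+1)\le1$ give

$$h_r\le h_{r_0-1}\le H_{r_0-1}\le(1+\eta)^{(\ell+1)/2}H_r\le2H_r.$$

The sequence $h_r$ is nonincreasing. Induction in (A.3) therefore shows that, for $r<R$ in the run,

$$G_r\ge\min\{h_r/(72J),\ 2^{r-r_0}T^{-1/2}\}.$$

For $r\ge r_0+\ell$, the second term exceeds one. Then (A.2) gives $h_{r+1}\le(1-1/(72J))h_r$, while

$$H_{r+1}/H_r=(1+\eta)^{-1/2}\ge1-\eta/2\ge1-1/(72J).$$

So $h_r/H_r$ does not increase during the rest of the run. This proves (A.5).

**Step 5: Paying for the search.** For participant $t$ in round $r$, let $v_t$ be the expected outcome under $\pi_r$ given her routing label. Given the earlier rounds, $v_t$ has mean $V(\pi_r)$. Whether she joins a trial depends only on the past and her label. Participants outside trials therefore contribute zero to $E\sum_t(v_t-Y_t)$.

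On $\Omega$, (A.1) and (2) bound the sum of $v_t-Y_t$ over the trial in $A$ by

$$2\sqrt{Km_A}\le2N_A\min\{1,B_r/U_A\}.$$

For $U$ uniform and $B\ge T^{-1/2}$, we have $E\min\{1,B/U\}\le B(1+\tfrac12\log T)\le\ell B$. Also $\sum_AN_A\le n_r$, and the $U_A$ are independent of the census and of $B_r$. Off $\Omega$, the total loss in all trials is at most $T$. It follows that

$$E\sum_{r<R}\ \sum_{t\text{ in round }r}\big(V(\pi_r)-Y_t\big)\le\sum_{r<R}2\ell n_rE[B_r]+8.$$

Let $T'<\ell n_R$ be the number of participants left after the last round. By (1),

$$\operatorname{Regret}(\pi)\le\sum_{r<R}\ell n_r\,E[h_r+G_{r-1}+2b_r]+T'E[h_R]+8.$$

On $\Omega$, for $r\ge1$, (A.2) and (A.5) give

$$h_r+G_{r-1}\le h_{r-1}\le2H_{r-1}\le3H_r.$$

The bound $h_r+G_{r-1}\le 3H_r$ also holds for $r=0$. Off $\Omega$, we have $h_r+G_{r-1}\le2$, because $G_{r-1}\le1/3$. Since $2b_r\le H_r$,

$$\operatorname{Regret}(\pi)\le4\ell\sum_{r\le R}n_rH_r+24\le C\ell J\sqrt{sK\ell}\ \frac{\sqrt{x_R}}{\eta}.\tag{A.6}$$

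The last step uses $\sum_{r\le R}\sqrt{x_r}\le4\sqrt{x_R}/\eta$.

**Step 6: The three claims.** The definition of $R$ gives $\ell\sum_{r<R}x_r\le T<2\ell\sum_{r\le R}x_r$. Hence

$$\frac{\eta T}{4\ell}\le x_R\le1+\frac{\eta T}{\ell}.$$

Each of $J$, $\ell$, and $1/\eta$ is at most a constant times $L$.

(1) If $T\ge\ell/\eta$, then (A.6) is at most $CJ\ell\sqrt{sKT/\eta}$, as required. If $T<\ell/\eta$, regret is at most $T\le\sqrt{\ell T/\eta}$, which is smaller.

(2) By (A.5), $E[h_R]\le2H_R+8/T\le CJ\ell\sqrt{sK/(\eta T)}$.

(3) There are at most $\ell R+1$ waves, and $R\le2\log(1+T)/\eta$. ∎

### A.3. Proofs of the Corollaries

Consider the dyadic intervals in $\{1,\dots,S\}$, including the whole set. There are at most $2S$ of them, and their overlap is at most $J_0=\lceil\log_2S\rceil+1$. Every interval is a disjoint union of at most $2J_0$ of them.

*Corollary 1.* Order the strata so that every group is an interval. This is possible because groups are nested or disjoint. A rule with $s$ exceptions is then constant on each of at most $2s+1$ intervals. Let $\mathcal A$ be the dyadic intervals and $\mathcal B$ the constant rules. The rule lies in $\Pi_{2J_0(2s+1)}$. Apply Theorem 1, noting that $J_0$, $L$, and $\Lambda$ are $O(\log(SkT))$. ∎

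*Corollary 2.* Let $\mathcal A$ consist of products of dyadic intervals, and let $\mathcal B$ be the constant rules. Then $J\le J_0^p$ and $|\mathcal A|\le(2S)^p$. The leaves of a tree are disjoint boxes, and each is a disjoint union of at most $(2J_0)^p$ members of $\mathcal A$. Apply Theorem 1 with $s(2J_0)^p$ pieces. ∎

*Corollary 3.* Let $\mathcal A$ be the dyadic cubes with side at least $1/T$, with boundaries assigned so that each level is a partition. Then $J\le1+\log_2T$.

Let $\mathcal B$ consist of the rules $\arg\max_dP_d(x)$, with ties broken by label. Here each $P_d$ is a polynomial of degree at most $\log T$ in each variable, with coefficients in $T^{-1}\mathbb Z\cap[-T,T]$. Then $\Lambda\le C'(\log T)^{p+1}$.

Choose $j$ with $2^j\le T^{1/(2\beta+p)}<2^{j+1}$. On each cube of side $2^{-j}$, a Taylor polynomial approximates $\theta^d-\theta^1$ within $C'2^{-j\beta}$. Its degree and coefficients are bounded by constants. We may assume that $\log T$ exceeds these constants, since otherwise the claim follows by enlarging $C'$. Rounding the coefficients adds an error of at most $C'/T$.

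Choosing the treatment with the largest rounded polynomial on each cube gives a rule in $\Pi_{2^{jp}}$. Its value is within $C'(2^{-j\beta}+1/T)$ of the optimum. By Theorem 1, regret against the optimum is at most

$$C'\big(T2^{-j\beta}+1+(\log T)^{3+p/2}\sqrt{2^{jp}T}\big).$$

The choice of $j$ gives the claim. ∎

### A.4. Proof of Theorem 2

**Construction.** Set

$$u=1-2^{-1/s},\qquad\kappa=28s,\qquad M=T^2\kappa^4,\qquad\delta=\min\Big\{\frac1{12},\frac{s}{1000R_0}\Big\},\qquad N=\Big\lceil\frac{4R_0}\delta\Big\rceil.$$

The hypotheses imply

$$u\le1/s,\qquad sM\le(7T)^7,\qquad86\delta^2\le1,\qquad86\delta^2N\le s,\qquad N\le T/8.$$

The covariates $X^{ji}$, for $j\le s$ and $i\le M$, are independent Bernoulli variables with mean $u$. Each participant also has binary traits $Z^1,\dots,Z^s$. Treatment 1 succeeds with probability $1/2$. Treatment 2 succeeds with probability $1/2+\delta$ if some trait equals one, and with probability $1/2-3\delta$ otherwise.

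Define models $P_0,\dots,P_s$ as follows. Draw independent indices $I_1,\dots,I_s$ uniformly from $\{1,\dots,M\}$, once for the whole experiment. Under $P_j$, set $Z^a=X^{aI_a}$ for $a\le j$. The other traits are unobserved, independent Bernoulli variables with mean $u$, drawn afresh for each participant.

In every model, a participant has some trait with probability $1/2$. Under $P_0$, treatment 2 therefore has success probability $1/2-\delta$ at every covariate value.

Let $\mathcal E$ be the event that fewer than $N$ participants receive treatment 2. The regret hypothesis and Markov's inequality give $P_0(\mathcal E)\ge3/4$. Modify the design to stop assigning treatment 2 after $N$ such assignments. This does not change the probability of $\mathcal E$ in any model. I show next that, for the modified design, consecutive models are close in total variation:

$$\mathrm{TV}(P_{j-1},P_j)\le\frac1{4s}.\tag{A.7}$$

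**Hiding one trait.** Fix $I_1,\dots,I_{j-1}$, and add the traits $Z^a$, $a>j$, to the recorded data. It suffices to bound the distance for these richer data. Expectations in this part are under $P_{j-1}$.

Let $W_t$ indicate treatment 2, and put $\bar\theta=1/2-3\delta+4\delta u$. Define

$$a_t=\frac{4\delta(Y_t-\bar\theta)}{\bar\theta(1-\bar\theta)}$$

if $W_t=1$ and all traits other than $j$ are zero. Otherwise set $a_t=0$. Given everything recorded before $Y_t$, the variable $a_t$ has mean zero and variance at most $86\delta^2W_t$.

The likelihood ratio of $P_j$ given $I_j=i$, relative to $P_{j-1}$, is the martingale

$$f_{it}=\prod_{t'\le t}\big(1+a_{t'}(X^{ji}_{t'}-u)\big).$$

All success probabilities lie in $[1/4,3/4]$, so each factor is positive and at most 3. Let $\tilde f_{it}$ be this martingale stopped when it first exceeds $\kappa$. Put $w_{it}=\tilde f_{i,t-1}$ if it has not yet stopped, and $w_{it}=0$ otherwise. Then $0\le w_{it}\le\kappa$, and

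$$\tilde f_{it}-\tilde f_{i,t-1}=w_{it}a_t(X_t^{ji}-u).$$

Write $\langle\cdot\rangle$ for the average over $i\le M$, and let $\Phi_t=\langle\tilde f_{it}^2\rangle$. Given everything recorded before $Y_t$, the expected increase in $\Phi$ is at most

$$86\delta^2W_t\,\big\langle w_{it}^2(X_t^{ji}-u)^2\big\rangle.$$

The new covariates are independent of the earlier participants. Given those participants, the average in this display has mean at most $\Phi_{t-1}/s$ and standard deviation at most $\kappa^2/\sqrt M=1/T$. With $v=86\delta^2/s$, the expected increase is therefore at most $vW_t\Phi_{t-1}+\xi_t$, where $\xi_t\ge0$ and $E\xi_t\le1/T$. This holds however $W_t$ depends on the covariates.

It follows that the expectation of $(1+v)^{-(W_1+\dots+W_t)}\Phi_t$ rises by at most $1/T$ at each step. Since $\sum_tW_t\le N$ and $vN\le1$,

$$E\Phi_T\le2e\le6.$$

The martingale $\langle\tilde f_{it}\rangle$ starts at one, and each increment has second moment at most $\kappa^2/M$. Hence

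$$E|\langle\tilde f_{iT}\rangle-1|\le\kappa\sqrt{T/M}\le1/\kappa.$$

The variables $f_{iT}$ and $\tilde f_{iT}$ differ only on the event $\{\tilde f_{iT}>\kappa\}$. By optional stopping, they have the same expectation on that event. Therefore

$$E|\langle f_{iT}-\tilde f_{iT}\rangle|\le2\big\langle E[\tilde f_{iT}\mathbf 1\{\tilde f_{iT}>\kappa\}]\big\rangle\le2E\Phi_T/\kappa\le12/\kappa.$$

The total variation distance is $\frac12E|\langle f_{iT}\rangle-1|\le7/\kappa$. This proves (A.7).

**Regret.** Summing (A.7) over $j$ gives $P_s(\mathcal E)\ge1/2$, which also holds for the original design.

Given the indices, the optimal rule under $P_s$ assigns treatment 2 exactly when some $X^{jI_j}$ equals one. This is a tree with $s+1$ leaves. By Chebyshev's inequality and $T\ge16$, it prescribes treatment 2 for at least $T/4$ participants with probability at least $3/4$.

With probability at least $1/4$, both this event and $\mathcal E$ occur. At least $T/4-N\ge T/8$ of those participants then receive treatment 1, at an expected loss of $\delta$ each. No assignment has a negative expected loss relative to the optimal rule. Regret averaged over the indices is therefore at least $\delta T/32$, and some choice of indices attains this bound. ∎
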